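\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ov}{\overline}

\begin{document}

\title{A Hille--Yosida--K\=omura theorem for backward stochastic differential equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that time-homogeneous, time-consistent, mean-square contractive evaluations of Wiener functionals with values in a Hilbert space correspond one-to-one to backward stochastic differential equations whose multivalued generator is maximal monotone jointly in $(y,z)$. No order, growth or coercivity condition is imposed. A stable scheme with values in the domain converges if and only if its resolvents converge. In finite dimension all these equations, which may be fully coupled and quadratic in $z$, have unique strong solutions for square integrable data. The main tool is a Fitzpatrick function of three variables.
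\end{abstract}

\section{Preliminaries and notation}

By the theorem of K\=omura \cite{K} and Crandall \& Pazy \cite{CP}, the maximal monotone operators of a Hilbert space are exactly the generators of continuous contraction semigroups on closed convex sets. We prove the corresponding theorem for the backward equation
\begin{equation}\label{bsde}
-dY_t+A(Y_t,Z_t)\,dt\ni\mu Y_t\,dt-Z_t\,dB_t,\qquad Y_T=\xi .
\end{equation}
Here $\mu\ge0$ is fixed, and the multivalued coefficient satisfies
\begin{equation}\label{mon}
2\ip{y-y'}{a-a'}+|z-z'|^2\ge0\quad\text{for } a\in A(y,z),\ a'\in A(y',z').
\end{equation}
Formally, \eqref{mon} makes $e^{2\mu t}|Y_t-Y'_t|^2$ a submartingale for any two solutions. There are two problems.
\begin{itemize}
\item \emph{Direct problem.} Does every $A$ which is maximal with the property \eqref{mon} define a solution operator $\xi\mapsto Y_0$?
\item \emph{Converse problem.} Does every time-homogeneous, time-consistent family of operators with this contraction property come from one and only one such $A$?
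\end{itemize}
Both answers are positive (Theorems \ref{gen} and \ref{main}). Theorem \ref{L2} gives strong solutions in finite dimension. As in semigroup theory, $A$ is deterministic and does not depend on time.

Our starting point is the paper of R\u{a}\c{s}canu \& Rotenstein \cite{RR}, who characterized solutions as zeros of convex functionals of Fitzpatrick type. They left existence open for a general maximal monotone $A$ independent of $z$. Condition \eqref{mon} is the one used in their Section 3.2, where it is combined with continuity and linear growth and yields a characterization only.

Existence is known for a subdifferential plus a term Lipschitz in $z$ (Pardoux \& R\u{a}\c{s}canu \cite{PR}, Maticiuc \& R\u{a}\c{s}canu \cite{MR}); for monotone operators in finite dimension see N'zi \& Ouknine \cite{NO}. Condition \eqref{mon} is much weaker. It uses the whole It\^o correction, so the usual estimate of $Z-Z'$ is lost. It allows degenerate backward parabolic equations (compare Hu, Ma \& Yong \cite{HMY}), and also quadratic systems. The latter need not be solvable in general \cite{FR}, and have been treated under smallness, structural or Markovian assumptions \cite{T,HT,XZ,HR}.

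The converse problem was solved for scalar, order preserving evaluations under domination conditions by Coquet, Hu, M\'emin \& Peng \cite{CHMP}, Peng \cite{P} and Hu, Ma, Peng \& Yao \cite{HMPY}. These results allow random generators. Zheng \cite{Z} has an $n$-dimensional version with Lipschitz generators. We know of no earlier representation theorem with multivalued generators or in infinite dimension.

The rest of this section introduces generators and evaluations. Section 2 treats the direct problem, Section 3 the converse, and Section 4 the equation for arbitrary square integrable data.

\subsection{Generators and their Fitzpatrick function}

Let $\HH,\HH_0$ be real separable Hilbert spaces and $\cL$ the space of Hilbert--Schmidt operators from $\HH_0$ to $\HH$. All their norms are written $|\cdot|$. Standard facts on maximal monotone operators are taken from Br\'ezis \cite{Br}. For $p=(y,z,a)\in\HH\times\cL\times\HH$ put
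\[
q(p)=2\ip ya+|z|^2 .
\]

\begin{definition}
A \emph{generator} is a set $A\subset\HH\times\cL\times\HH$ such that $q(p-p')\ge0$ for $p,p'\in A$, and $A(\cdot,z)$ is maximal monotone for every $z$.
\end{definition}

Condition \eqref{mon} says that $(y+a,\sqrt2z)\mapsto y-a$ is nonexpansive. By the theorems of Kirszbraun and Minty, the generators are therefore exactly the maximal sets satisfying \eqref{mon}. The resolvents $J_h(w,z)=(I+hA(\cdot,z))^{-1}w$ satisfy
\begin{equation}\label{res}
|J_h(w,z)-J_h(w',z')|^2\le|w-w'|^2+h|z-z'|^2 .
\end{equation}
As $h\to0$, $J_h(\cdot,z)$ tends to the projection on the convex set $\ov{Dom\,A(\cdot,z)}$. By \eqref{res} this set does not depend on $z$. We denote it by $C_A$ and call it the \emph{domain}.

A nonempty closed convex set is \emph{total} if it lies in no closed hyperplane. Assuming totality costs nothing. After a translation, which adds a constant to $a$, one may replace $\HH$ by the closed span of the set and restrict $A$ to that subspace.

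Following Fitzpatrick \cite{F}, and Simons \cite{S} for general quadratic forms, define
\begin{align*}
\cH(p)&=\sup_{p'\in A}\{q(p)-q(p-p')\}\\
&=\sup_{p'\in A}\{2\ip y{a'}+2\ip{y'}a+2\ip z{z'}-q(p')\}.
\end{align*}
This function is convex. We call $\cG=\cH-q$ the \emph{gap}.

\begin{proposition}\label{fitz}
For all triples $p=(y,z,a)$ and $p'$:
\begin{itemize}
\item[(a)] $\cG(p)\ge2\,\mathrm{dist}(y,C_A)^2$, and $\cG(p)=0$ if and only if $p\in A$;
\item[(b)] $q(p-p')\ge-2\cG(p)-2\cG(p')$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) With $y'=J_1(y+a,z)$, the triple $(y',z,y+a-y')\in A$ gives $\cG(p)\ge2|y-y'|^2$. Also $\cG\le0$ on $A$.

(b) We have $q(\frac{p+p'}2)\le\cH(\frac{p+p'}2)\le\frac12\cH(p)+\frac12\cH(p')$. The left side equals $\frac12q(p)+\frac12q(p')-\frac14q(p-p')$.
\end{proof}

\begin{remark}\label{ex}
The following are generators.
\begin{itemize}
\item[(a)] $A_0(y)+\mu y-F(y,z)$, where $A_0$ is maximal monotone, $F$ is Lipschitz and $\mu$ is large enough. The case $F=0$, $\mu=0$ is the equation left open in \cite{RR}.
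\item[(b)] $A(\cdot,z)=\partial\big(\varphi+\frac14|L\cdot{}+2z|^2\big)$. Here $L$ is a closed linear operator from $\HH$ to $\cL$, and $\varphi$ is convex, l.s.c.\ and finite at some point of $Dom\,L$. Adding two subgradient inequalities gives $q(p-p')\ge|L(y-y')+z-z'|^2$. For $L=\partial_x$ and $\mu=0$ the equation reads formally
\[
-dY+\partial\varphi(Y)\,dt\ni(\tfrac12Y_{xx}+Z_x)\,dt-Z\,dB .
\]
\item[(c)] $|z|^2y+Q(z)+\partial I_C(y)$, where the closed convex set $C$ lies in $\{|y|\le\rho\}$, $Q:\cL\to\HH$ is any $C^1$ map with $\|Q'(z)\|\le\ell|z|$, and $2\rho+\ell\le\sqrt2$. One checks \eqref{mon} by differentiating along segments.
\end{itemize}
\end{remark}

\subsection{The stochastic setting}

Let $B$ be a cylindrical $\HH_0$-Wiener process on its canonical space, with augmented natural filtration $(\cF_t)$. Write $\E_t=\E[\,\cdot\,|\cF_t]$, and $\|\cdot\|_2$ for the norm of $L^2(\Omega)$. The space $\Lambda^2$ (resp.\ $\Lambda^0$) consists of the progressively measurable $V$ for which $\int_0^T|V|^2dt$ is integrable (resp.\ a.s.\ finite). For $\eta\in L^2(\cF_r;\HH)$ define $\partial_u\eta$ by $\eta=\E\eta+\int_0^r\partial_u\eta\,dB_u$. If $r=h$ and $\Pi_h\eta=\frac1h\E\int_0^h\partial_u\eta\,du$, then
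\begin{equation}\label{bessel}
\E\ip\eta{zB_h}=h\ip{\Pi_h\eta}z,\qquad|\E\eta|^2+h|\Pi_h\eta|^2\le\E|\eta|^2 .
\end{equation}

\emph{Regular variables.} We call $\xi$ \emph{regular} if $\xi=f(W_T)$, where $f:\R^N\to\HH$ is Lipschitz and $W_t=\int_0^t\gamma_s\,dB_s$. Here $\gamma$ is a deterministic continuous function on $\R_+$ with values in the Hilbert--Schmidt operators from $\HH_0$ to $\R^N$. Regular variables are dense in $L^2(\cF_T;\HH)$. If $C$ is closed and convex, composition with the projection $P_C$ shows that those with $C$-valued $f$ are dense in $L^2(\cF_T;C)$.

For Lipschitz $v:\R^N\to\HH$ there is an $\cF_r$-measurable operator $\Gamma:\R^N\to\HH$, of operator norm at most $\mathrm{Lip}(v)$, such that
\begin{equation}\label{clark}
\partial_u\,v(W_r)=\E_u[\Gamma]\,\gamma_u\quad\text{for a.e. }u<r .
\end{equation}
For smooth $v$ this is It\^o's formula, with $\Gamma=\nabla v(W_r)$. In general, mollify $v$ and take a weak limit.

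\emph{Averages.} For $V\in\Lambda^2$, $\delta>0$ and $t\le T-\delta$ set
\[
\ov V_t=\frac1\delta\,\E_t\!\int_t^{t+\delta}\!V_r\,dr,\quad
V^\bullet_t=\frac{\E_tV_{t+\delta}-V_t}\delta,\quad
V^\sharp_t=\frac1\delta\int_t^{t+\delta}\!\partial_tV_r\,dr .
\]
This is the averaging of Kurtz \cite{Ku}. Since $\delta\ov V_t=\int_0^{t+\delta}\E_tV_r\,dr-\int_0^tV_r\,dr$, the stochastic Fubini theorem gives
\begin{equation}\label{avg}
d\ov V=V^\bullet dt+V^\sharp dB .
\end{equation}
For fixed $\delta$ the three maps are bounded on $\Lambda^2$, and the first two are bounded on $L^1(dt\otimes d\mathbb P)$. As $\delta\to0$, $\ov V-V\to0$ in $\Lambda^2(0,T-\delta)$.

\emph{Evaluations.} Splitting the path of $B$ at time $s$ identifies $L^2(\cF_{s+t};\HH)$ with $L^2(\cF_s;L^2(\cF_t;\HH))$. A Lipschitz map $F$ on $L^2(\cF_t;C)$ thus induces a map $F^{[s]}$ from $L^2(\cF_{s+t};C)$ to $\cF_s$-measurable variables. It freezes the path up to $s$ and applies $F$ to the resulting function of the later increments.

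\begin{definition}
An \emph{evaluation semigroup} on a closed convex set $C$ is a family of maps $\cE_t:L^2(\cF_t;C)\to C$, $t\ge0$, with $\cE_0=I$ and
\[
\begin{array}{ll}
(e_1)&|\cE_t\xi-\cE_t\eta|\le e^{\mu t}\|\xi-\eta\|_2,\smallskip\\
(e_2)&\cE_{s+t}=\cE_s\circ\cE_t^{[s]},\smallskip\\
(e_3)&\cE_ty\to y\ \text{ as }t\to0,\text{ for every constant }y\in C.
\end{array}
\]
\end{definition}

Let $S_t$ be the restriction of $\cE_t$ to constants. For $s\le s'$, $\eta\in L^2(\cF_s;C)$ and $\eta'\in L^2(\cF_{s'};C)$, the axioms give
\[
|\cE_{s'}\eta'-\cE_s\eta|\le e^{\mu s'}\big(\|\eta'-\eta\|_2+\|S_{s'-s}(\eta)-\eta\|_2\big).
\]
The last term tends to $0$ with $s'-s$, uniformly for $\eta$ in compact subsets of $L^2$. Hence $\cE_s\eta$ is \emph{jointly continuous} in $(s,\eta)$.

\section{The direct problem via the Fitzpatrick function}

\subsection{Solutions and relaxed solutions}

\begin{definition}
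A \emph{solution} of \eqref{bsde} is a pair $(Y,Z)$ with the following properties. The process $Y$ is continuous, adapted and $C_A$-valued, $Y_T=\xi$, $|Y|^2$ is of class (D), and $Z\in\Lambda^0$. For every $p=(y,z,a)\in A$ the process
\begin{align*}
D^p_t={}&|Y_t-y|^2-2\int_0^t\ip{Y_s-y}{Z_s\,dB_s}\\
&-\int_0^t\big[2\ip{a-\mu Y_s}{Y_s-y}+2\ip{Z_s}z-|z|^2\big]ds
\end{align*}
is nondecreasing. The solution has \emph{finite energy} if $Z\in\Lambda^2$. It is \emph{strong} if
\[
K_t:=Y_t-Y_0+\mu\int_0^tY_s\,ds-\int_0^tZ_s\,dB_s
\]
is absolutely continuous and $K'_t\in A(Y_t,Z_t)$ a.e.
\end{definition}

If $K$ has bounded variation, It\^o's formula gives
\begin{equation}\label{dD}
dD^p=2\ip{Y-y}{dK-a\,dt}+|Z-z|^2dt .
\end{equation}
So the definition extends the inequality used in \cite{RR} for the Skorohod problem, in the manner of B\'enilan's integral solutions \cite{Be}. Strong solutions cannot be expected in infinite dimension even without noise: take a skew-adjoint operator and $\xi$ outside its domain of definition.

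The next result is the key step. In it, $\Theta$ stands for a weak limit of squared norms, as in DiPerna's measure-valued solutions \cite{DP}. The point is that under $(r_1)$ the diffusion coefficient of the average of $Y$ is almost the average of $Z$.

\begin{proposition}\label{relax}
Let $A$ be a generator, $\xi\in L^2(\cF_T;\HH)$ and $\gamma$ as above. Let $Y,\Gamma,\Theta$ be progressively measurable, put $Z=\Gamma\gamma$, and assume:
\begin{itemize}
\item[$(r_1)$] $\Gamma$ is bounded and $\partial_uY_r=\E_u[\Gamma_r]\gamma_u$ for a.e.\ $u<r$;
\item[$(r_2)$] $|Y|^2\le\Theta\le\zeta$ for some $\zeta\in L^2(\Omega)$, and $\E(|Y_t-\xi|^2+\Theta_t-|Y_t|^2)\to0$ as $t\uparrow T$ outside a null set;
\item[$(r_3)$] for every $\delta$, $p^\delta=(\ov Y,\ov Z,Y^\bullet+\mu\ov Y)$ satisfies $\cH(p^\delta)\le\Theta^\bullet+2\mu\ov\Theta$ a.e.
\end{itemize}
Then $\Theta=|Y|^2$ and, after a modification on a null set, $(Y,Z)$ is a solution. In particular $\xi\in C_A$ a.s.
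\end{proposition}

\begin{proof}
By $(r_1)$, $Y^\sharp=\ov\Gamma\gamma$. So $Y^\sharp$ and $\ov Z$ are bounded, and $Y^\sharp-\ov Z\to0$ uniformly as $\delta\to0$. Put $\rho(t)=\E(\ov\Theta_t-|\ov Y_t|^2)$. By Jensen's inequality, $\rho\ge\E\,\ov{\Theta-|Y|^2}\ge0$. By \eqref{avg} and $(r_3)$,
\[
\E\,\cG(p^\delta)\le\rho'+2\mu\rho+\E\big(|Y^\sharp|^2-|\ov Z|^2\big).
\]
Since a mean minimizes the mean square deviation, $(r_2)$ gives
\[
\rho(T-\delta)\le\frac1\delta\int_{T-\delta}^T\E\big(\Theta_r-|Y_r|^2+|Y_r-\E_{T-\delta}\xi|^2\big)dr\longrightarrow0 .
\]
Integrating the differential inequality with the weight $e^{2\mu t}$, we get
\begin{equation}\label{gap0}
\sup_t\rho(t)+\E\int_0^{T-\delta}\cG(p^\delta)\,dt\longrightarrow0 .
\end{equation}
Hence $\Theta=|Y|^2$.

Let $U,U'$ be the averages of $Y$ with parameters $\delta'\le\delta$ in some order. By Proposition \ref{fitz}(b) there are numbers $\varepsilon_\delta\to0$ such that
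\[
e^{2\mu t}|U_t-U'_t|^2+\int_0^te^{2\mu s}\big(2\cG(p^\delta)+2\cG(p^{\delta'})+\varepsilon_\delta\big)ds
\]
is a nonnegative submartingale on $[0,T-\delta]$. Its final expectation tends to $0$, by \eqref{gap0} and $(r_2)$. By Doob's inequality the averages converge in probability, locally uniformly on $[0,T)$. The limit is a continuous version of $Y$, and it lies in $C_A$ by Proposition \ref{fitz}(a).

Fix $p\in A$. In the formula for $D^p$ replace $Y$ by $\ov Y$, and replace $Z$ by $Y^\sharp$ in the stochastic integral and by $\ov Z$ elsewhere. The resulting process has derivative
\[
q(p^\delta-p)+|Y^\sharp|^2-|\ov Z|^2\ge-\cG(p^\delta)-o(1).
\]
Letting $\delta\to0$ shows that $D^p$ is nondecreasing on $[0,T)$.

Finally, $Y_t\to\xi$ in $L^2$ as $t\uparrow T$, so $\xi\in C_A$. The monotone process $D^p$ then converges in probability, hence a.s. Thus, almost surely, $|Y_t-y|\to|\xi-y|$ for all $y$ in a countable dense subset of $C_A$. This forces $Y_t\to\xi$ a.s.
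\end{proof}

\subsection{Stable schemes}

A \emph{scheme} is a family of $e^{\mu h}$-Lipschitz maps $F_h:L^2(\cF_h;\HH)\to\HH$, $0<h\le1$. Its iterates and its discrete generator are
\[
F_h^{(n)}=F_h\circ F_h^{[h]}\circ\dots\circ F_h^{[(n-1)h]},\qquad
A_h(y,z)=\frac{y-e^{-\mu h}F_h(y+zB_h)}h .
\]
The Lipschitz bound shows that $A_h$ satisfies \eqref{mon}. Being continuous, $A_h$ is a generator. Put $R_h(w,z)=(I+A_h(\cdot,z))^{-1}w$. By \eqref{res}, $R_h$ is nonexpansive in $(w,z)$.

\begin{definition}
The scheme is \emph{consistent} with $A$ if $R_h(w,z)\to J_1(w,z)$ for all $(w,z)$. It \emph{converges} to an evaluation semigroup $\cE$ on $C$ if $F_h^{(n)}\xi_h\to\cE_T\xi$ whenever $h\to0$, $nh\to T\ge0$, and $\xi_h\in L^2(\cF_{nh};\HH)$ tends in $L^2$ to $\xi\in L^2(\cF_T;C)$.
\end{definition}

The implicit \emph{Euler scheme} (compare Bouchard \& Touzi \cite{BT}) is
\[
F_h\eta=e^{\mu h}J_h(\E\eta,\Pi_h\eta).
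\]
It is a scheme by \eqref{res} and \eqref{bessel}. It is consistent because $R_h(y+a+ha,z)=y+ha$ for $(y,z,a)\in A$.

For any consistent scheme and $(y,0,a)\in A$, the points $y_h=R_h(y+a,0)$ tend to $y$ and satisfy $|F_hy_h-y_h|\le ch$ for small $h$. Hence
\begin{equation}\label{const}
|F_h^{(m)}y_h-y_h|\le c\,mh\,e^{\mu mh}.
\end{equation}

Fix a regular $\xi=f(W_T)$ with $T>0$, and let $h\to0$, $nh\to T$ along a sequence. Define
\[
Y_n=f(W_{nh}),\qquad Y_k=F_h^{[kh]}Y_{k+1},\qquad Z_k=\Pi_h^{[kh]}Y_{k+1},\qquad Z_n=0 .
\]
Let $Y^h,Z^h$ be the step processes equal to $Y_k,Z_k$ at time $t$, where $k=\lfloor t/h\rfloor\wedge n$.

\begin{proposition}\label{limit}
Let $A$ be a generator, and assume one of the following:
\begin{itemize}
\item[(i)] the scheme is consistent with $A$, and $f$ is $C_A$-valued;
\item[(ii)] the scheme converges to an evaluation semigroup $\cE$ on $C$, $f$ is $C$-valued, and $R_h(w,z)\rightharpoonup J_1(w,z)$ along the sequence for all $(w,z)$.
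\end{itemize}
Then along a subsequence $Y^h\to Y$ and $Z^h\rightharpoonup Z$ in $\Lambda^2$, and $Y^h_0\to Y_0$. Here $(Y,Z)$ is a solution with $|Z_t|\le e^{\mu T}\mathrm{Lip}(f)|\gamma_t|$. In case (ii), $Y_t=\cE^{[t]}_{T-t}\xi$.
\end{proposition}

\begin{proof}
\emph{Bounds and $(r_1)$.} We have $Y_k=v_k(W_{kh})$, where
\[
v_k(x)=F_h^{(n-k)}\Big(f\Big(x+\int_0^{(n-k)h}\gamma_{kh+r}\,dB_r\Big)\Big).
\]
Thus $\mathrm{Lip}(v_k)\le e^{\mu nh}\mathrm{Lip}(f)$. The iterates of a constant are bounded on bounded time intervals, by \eqref{const} in case (i) and by convergence in case (ii). So $|v_k(x)|\le c(1+|x|)$.

Let $\Gamma_k$ be given by \eqref{clark} for $v_k$, with step process $\Gamma^h$. Along a subsequence, $Y^h,|Y^h|^2,\Gamma^h$ converge weakly in $\Lambda^2$ to some $Y,\Theta,\Gamma$, and
\[
|Y|^2\le\Theta\le c\big(1+\sup\nolimits_{t\le T}|W_t|^2\big).
\]
The linear identity \eqref{clark} passes to weak limits and gives $(r_1)$. It also gives $Z_k=\E_{kh}[\Gamma_{k+1}]\frac1h\int_{kh}^{(k+1)h}\gamma$. Testing against $1_G1_{(s,s')}$ with $G\in\cF_s$, we find $Z^h\rightharpoonup Z:=\Gamma\gamma$.

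In case (ii) the formula for $v_k$ shows that $Y^h_t\to\cE^{[t]}_{T-t}\xi$ in $L^2$ for each $t<T$. By joint continuity of $\cE$, this limit is $L^2$-continuous on $[0,T]$. So $Y^h\to Y$ strongly, $\Theta=|Y|^2$, and $(r_2)$ holds.

\emph{Proof of $(r_3)$.} Let $p=(y,z,a)\in A$ and $w=y+a$. Put $y_h=R_h(w,z)$, $a_h=w-y_h$ and $p_h=(y_h,z,a_h)$. Compare $Y_{k+1}$ with $y_h+z(B_{(k+1)h}-B_{kh})$. The Lipschitz bound and \eqref{bessel} give
\[
|e^{-\mu h}Y_k-y_h+ha_h|^2\le\E_{kh}|Y_{k+1}-y_h|^2-2h\ip{Z_k}z+h|z|^2 .
\]
With $\mu_h=(1-e^{-\mu h})/h$, it follows that
\begin{equation}\label{disc}
\begin{aligned}
&\E_{kh}|Y_{k+1}-y_h|^2-|Y_k-y_h|^2\\
&\qquad\ge h\big[2\ip{a_h}{Y_k}-2\mu_h\ip{Y_k}{Y_k-y_h}+2\ip{Z_k}z-q(p_h)\big].
\end{aligned}
\end{equation}
The terms $|y_h|^2$ cancel on the left, and the bracket is bounded in $L^1$. Sum over the steps between $t$ and $t+\delta$, multiply by $1_G$ with $G\in\cF_s$, take expectations, and integrate over $t\in(s+h,s')$, where $s'<T-\delta$.

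We may pass to the limit, because either $(y_h,a_h)$ or $Y^h$ converges strongly, and because
\[
\limsup q(p_h)=\limsup\big(2\ip{y_h}w-2|y_h|^2+|z|^2\big)\le q(p).
\]
Since $s,s',G$ are arbitrary, we obtain, a.e.,
\[
\Theta^\bullet+2\mu\ov\Theta\ge2\ip y{Y^\bullet+\mu\ov Y}+2\ip a{\ov Y}+2\ip z{\ov Z}-q(p).
\]
The supremum over a countable dense subset of $A$ gives $(r_3)$. Proposition \ref{relax} now settles case (ii).

\emph{The endpoints in case (i).} Let $\eta$ be $\cF_s$-measurable with finitely many values in $Dom\,A(\cdot,0)$. Applying \eqref{disc} with $z=0$ on each level set of $\eta$ gives, uniformly for $s\le kh\le lh\le nh$,
\begin{equation}\label{ends}
\E|Y_k-\eta|^2\le\E|Y_l-\eta|^2+c_\eta(l-k)h+o(1).
\end{equation}
With $l=n$ we get, for a.e.\ $t>s$,
\[
\E\big(|Y_t-\eta|^2+\Theta_t-|Y_t|^2\big)\le\E|\xi-\eta|^2+c_\eta(T-t).
\]
Such variables $\eta$, with $s<T$, approximate $\xi$. Hence $(r_2)$ holds. By Proposition \ref{relax}, $(Y,Z)$ is a solution and $\Theta=|Y|^2$, so $Y^h\to Y$ strongly.

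Now take $k=0$ and a constant $\eta$ in \eqref{ends}, and average over $lh\in(0,\delta)$. Letting $h\to0$ and then $\delta\to0$ gives $\limsup|Y^h_0-\eta|\le|Y_0-\eta|$. Since $Y_0\in C_A$, we conclude that $Y_0^h\to Y_0$.
\end{proof}

\subsection{Existence and uniqueness}

An arbitrary solution need not satisfy $(r_1)$, and need not be a semimartingale. We compare it with the Euler scheme through finite convex combinations of the real semimartingales $|Y-y|^2$.

\begin{proposition}\label{comp}
Let $(Y,Z)$ be given by Proposition \ref{limit}(i) for the Euler scheme with $h=T/n$. If $(Y',Z')$ is a finite energy solution with terminal value $\xi'$, then
\[
\|Y'_t-Y_t\|_2\le e^{\mu(T-t)}\|\xi'-\xi\|_2 .
\]
\end{proposition}

\begin{proof}
First let $p=(y,z,a)$ be a progressively measurable process with finitely many values $p_i\in A$. Put $\chi^i=1_{\{p=p_i\}}$ and
\[
\Phi_t=\sum_i\ov{\chi^i}_t\,|Y'_t-y_i|^2=\frac1\delta\int_t^{t+\delta}\E_t|Y'_t-y_r|^2dr .
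\]
Apply the product rule to each summand, using \eqref{avg} and $dD^{p_i}\ge0$. The weights $\ov{\chi^i}$ are nonnegative and add up to one, so the covariations add up to $-2\ip{Z'}{y^\sharp}dt$. Up to a local martingale, we obtain $d\Phi+2\mu\Phi\,dt\ge\Psi\,dt$, where
\[
\Psi=2\ip{Y'}{\ov a-y^\bullet-\mu\ov y}
+\Big[(|y|^2)^\bullet+2\mu\ov{|y|^2}-\ov{q(p)}\Big]
+2\ip{Z'}{\ov z-y^\sharp}.
\]
Since $\Phi$ is of class (D) and $\Psi$ is integrable,
\begin{equation}\label{Phi}
e^{2\mu t}\E\Phi_t\le e^{2\mu(T-\delta)}\E\Phi_{T-\delta}-\E\int_t^{T-\delta}e^{2\mu s}\Psi_s\,ds .
\end{equation}
Both sides are continuous in $p\in\Lambda^2$. So \eqref{Phi} holds for every $A$-valued $p\in\Lambda^2$.

For the Euler scheme put $y_k=e^{-\mu h}Y_k$ and $a_k=(\E_{kh}Y_{k+1}-y_k)/h$. Then $p_k=(y_k,Z_k,a_k)\in A$ and, by \eqref{bessel},
\begin{equation}\label{euler}
e^{\mu h}\E_{kh}y_{k+1}-y_k=ha_k,\qquad
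e^{2\mu h}\E_{kh}|y_{k+1}|^2-|y_k|^2\ge hq(p_k).
\end{equation}
Use the corresponding step process $p$ in \eqref{Phi}, with $\delta$ fixed. Since $Y^h\to Y$ strongly, $y_{\cdot+h}-y$ and $ha$ tend to $0$ in $\Lambda^2$ norm, and $hq(p)\to0$ in $L^1$. Sum \eqref{euler} over the complete steps contained in $(t,t+\delta)$ and apply $\E_t$. The incomplete steps are negligible by the convergences just stated. We find that $\ov a-y^\bullet-\mu\ov y\to0$ in $\Lambda^2$, and that the negative part of the bracket in $\Psi$ tends to $0$ in $L^1$.

In the limit, \eqref{Phi} holds with $y=Y$ in $\Phi$ and with $\Psi=2\ip{Z'}{\ov Z-Y^\sharp}$. Finally let $\delta\to0$. Then $\ov Z-Y^\sharp\to0$ uniformly, and $Y,Y'$ are $L^2$-continuous.
\end{proof}

\begin{theorem}\label{gen}
Let $A$ be a generator with total domain $C$. There is a unique evaluation semigroup $\cE=\cE^A$ on $C$ with the following properties.
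\begin{itemize}
\item[(a)] For every regular $C$-valued $\xi$, equation \eqref{bsde} has a solution with bounded $Z$.
\item[(b)] For every $\xi\in L^2(\cF_T;C)$ there is at most one finite energy solution, and it satisfies $Y_t=\cE^{[t]}_{T-t}\xi$.
\item[(c)] Every scheme consistent with $A$ converges to $\cE$.
\end{itemize}
\end{theorem}

\begin{proof}
Point (a) is Proposition \ref{limit}(i), after replacing $f$ by $P_C\circ f$. By Proposition \ref{comp}, for regular $\xi$ all finite energy solutions have the same $Y$, and $\xi\mapsto Y_0$ is $e^{\mu T}$-Lipschitz. Let $\cE_T$ be its extension to $L^2(\cF_T;C)$.

For a consistent scheme, every subsequential limit in Proposition \ref{limit}(i) is this same $Y$. Hence $F_h^{(n)}f(W_{nh})\to\cE_Tf(W_T)$. Density and the uniform Lipschitz bounds give the convergence in (c) for $T>0$. The case $T=0$ and property $(e_3)$ follow from \eqref{const} and density.

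To prove $(e_2)$, use the Euler scheme with $h=s/m$ and $n=\lceil t/h\rceil$. For $\xi\in L^2(\cF_{s+t};C)$,
\[
F_h^{(m+n)}\xi=F_h^{(m)}\big((F_h^{(n)})^{[s]}\xi\big).
\]
The inner variable tends to $\cE_t^{[s]}\xi$ a.s., and in $L^2$ by dominated convergence. Let $m\to\infty$.

Now Proposition \ref{limit}(ii) applies to the Euler scheme and gives $Y_t=\cE^{[t]}_{T-t}\xi$ for regular $\xi$. Proposition \ref{comp} and density extend this formula to every finite energy solution.

If $(Y,Z)$ and $(Y,Z')$ are both solutions, then $\int\ip{Y-y}{(Z-Z')dB}$ has bounded variation, and so vanishes, for all $y\in Dom\,A(\cdot,0)$. Taking differences in $y$ and using totality gives $Z=Z'$. Finally, (a) and (b) determine $\cE$ on a dense set.
\end{proof}

\section{The converse problem}

\subsection{Construction of a generator}

A Lipschitz generator can be recovered as the derivative of $\cE_h(y+zB_h)$ at $h=0$ (Briand, Coquet, Hu, M\'emin \& Peng \cite{BCHMP}). In our setting this derivative need not exist. We take weak limits of resolvents instead.

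\begin{proposition}\label{weak}
Let $C$ be total, and let a $C$-valued scheme converge to an evaluation semigroup $\cE$ on $C$. Then each $R_h(w,z)$ is bounded as $h\to0$. Every sequence $h\to0$ has a subsequence along which $R_h(w,z)\rightharpoonup J_1(w,z)$ for all $(w,z)$, where $J_1$ is the resolvent of a generator $A$ with $C_A=C$ and $\cE^A=\cE$.
\end{proposition}

\begin{proof}
The derivation of \eqref{disc} is valid for any $(w,z)$, with $y_h=R_h(w,z)$. Apply it to a constant terminal value in $C$, with $nh\to1$. Then the $Y_k$ are bounded constants and $Z_k=0$. Summation gives $2nh|y_h|^2\le c(1+|y_h|)$, so $y_h$ is bounded.

The maps $R_h$ are nonexpansive and $\HH\times\cL$ is separable. So along a subsequence $R_h(w,z)\rightharpoonup R(w,z)$ for all $(w,z)$. Put
\[
A=\{(R(w,z),\,z,\,w-R(w,z)):w\in\HH,\ z\in\cL\}.
\]
In these variables \eqref{mon} reads $2|y-y'|^2\le2\ip{y-y'}{w-w'}+|z-z'|^2$, which is preserved under weak limits in $y,y'$. By Minty's theorem $A$ is a generator.

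Since $e^{\mu h}(y_h-h(w-y_h))=F_h(y_h+zB_h)\in C$ and $C$ is weakly closed, $C_A\subset C$. By Proposition \ref{limit}(ii), for regular $C$-valued $\xi$ the process $\cE^{[t]}_{T-t}\xi$ is the first component of a finite energy solution. Constant $\xi$ show that $C\subset C_A$. Theorem \ref{gen}(b) and density give $\cE=\cE^A$.
\end{proof}

\subsection{Identification of the generator}

Every evaluation semigroup on $C$ has a \emph{canonical scheme} $\hat F_h=\cE_h\circ P_C$, with resolvents $\hat R_h$. Since $\hat F_h^{(n)}=\cE_{nh}\circ P_C$ for $n\ge1$, this scheme converges to $\cE$ by joint continuity.

\begin{proposition}\label{ident}
Let $A$ have total domain $C$, let $\cE=\cE^A$, and let $p=(y,z,a)\in A$ with $z$ of finite rank. Suppose $\varepsilon\ge0$ is such that $\E(D^p_T-D^p_0)\ge\varepsilon T$ for all $T>0$ and all solutions in Theorem \ref{gen}(a). Then $\varepsilon=0$ and $\hat R_h(y+a,z)\to y$.
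\end{proposition}

\begin{proof}
Put $y_h=\hat R_h(y+a,z)$ and $a_h=y+a-y_h$. These are bounded by Proposition \ref{weak}. Let $\eta=y_h+zB_h$, and let $(Y,Z)$ be the solution on $[0,h]$ with the regular terminal value $P_C\eta$. Then $|Z|$ and $\|Y_t\|_2$ are bounded uniformly in $h$, and $Y_0=e^{\mu h}(y_h-ha_h)$.

For $p'=(y',z',a')\in A$ define
\[
\Delta^{p'}=\big(D^{p'}_h-D^{p'}_0\big)+\big(|\eta-y'|^2-|P_C\eta-y'|^2\big).
\]
Both parentheses are nonnegative, and
\begin{equation}\label{Delta}
\begin{aligned}
\frac1h\E\Delta^{p'}={}&2\ip{a_h-\mu y_h}{y_h-y'}+|z|^2+|z'|^2+O(h)\\
&-\frac2h\,\E\int_0^h\big[\ip{a'-\mu Y_t}{Y_t-y'}+\ip{Z_t}{z'}\big]dt .
\end{aligned}
\end{equation}
In particular $\E\Delta^{p'}=O(h)$. We draw two consequences.

First, $0\le\E(D^{p'}_t-D^{p'}_0)\le ch$ for $t\le h$, so $\E|Y_t-y'|^2=|y_h-y'|^2+O(h)$. Subtract these relations for two points and use totality. Uniformly in $t\le h$, we obtain
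\[
\E Y_t-y_h\rightharpoonup0,\qquad\E|Y_t|^2-|y_h|^2\to0 .
\]

Second, let $p',p''\in A$, $v=y''-y'$ and $M=\int_0^h\ip v{(z-Z_t)dB_t}$. Then $\Delta^{p'}-\Delta^{p''}=2M+O(h)$ in $L^1$, so $\E|M|=O(h)$. The integrand is bounded, so $\E M^4=O(h^2)$. H\"older's inequality gives
\[
\E\int_0^h|(z-Z_t)^*v|^2dt=\E M^2\le(\E|M|)^{2/3}(\E M^4)^{1/3}=O(h^{4/3}).
\]
By totality and boundedness, $\frac1h\E\int_0^hZ_t\,dt\rightharpoonup z$ in $\cL$.

Insert these limits in \eqref{Delta} with $p'=p$. The result is
\[
\varepsilon\le\tfrac1h\E\Delta^p=2\ip{a_h-a}{y_h-y}+o(1)=-2|y_h-y|^2+o(1).\qedhere
\]
\end{proof}

We can now state the main result. For $\HH_0=\{0\}$, point (a) is the theorem of K\=omura and Crandall \& Pazy. Point (b) is then the Chernoff formula of Br\'ezis \& Pazy \cite{BP} with its converse (see Reich \cite{Re}).

\begin{theorem}\label{main}
Let $C\subset\HH$ be a total closed convex set.
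\begin{itemize}
\item[(a)] The map $A\mapsto\cE^A$ is a bijection from the generators with domain $C$ onto the evaluation semigroups on $C$. Its inverse is given by
\[
(I+A(\cdot,z))^{-1}w=\lim_{h\to0}\,(I+\hat A_h(\cdot,z))^{-1}w,
\]
where $\hat A_h(y,z)=\frac1h\big[y-e^{-\mu h}\cE_h\big(P_C(y+zB_h)\big)\big]$.
\item[(b)] A $C$-valued scheme converges to $\cE^A$ if and only if it is consistent with $A$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Proposition \ref{weak}, applied to the canonical scheme, gives surjectivity. Proposition \ref{ident} with $\varepsilon=0$ gives the formula for $z$ of finite rank. It extends to all $z$ because the resolvents are nonexpansive. The formula implies injectivity.

(b) Consistency implies convergence by Theorem \ref{gen}(c). Conversely, suppose that the scheme converges. By Proposition \ref{weak} and (a), $R_h\rightharpoonup J_1$ pointwise. Fix $p=(y,z,a)\in A$ with $z$ of finite rank, and put $y_h=R_h(y+a,z)$.

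Take a sequence along which $2|y_h-y|^2\to\varepsilon$. Then $q(p_h)\to q(p)-\varepsilon$. Sum \eqref{disc} over $0\le k<n$, take expectations, and pass to the limit by Proposition \ref{limit}(ii). This gives $\E(D^p_T-D^p_0)\ge\varepsilon T$ for all regular data. By Proposition \ref{ident}, $\varepsilon=0$. Thus $y_h\to y$, and general $z$ follow by density.
\end{proof}

\section{Square integrable data and strong solutions}

For arbitrary $\xi\in L^2(\cF_T;C)$, the process $\cE^{[t]}_{T-t}\xi$ is a limit of solutions. We give two cases in which it is itself a solution. The first contains Remark \ref{ex}(a). The second needs no assumption on $A$; for reflection in a convex set, the absolute continuity of $K$ goes back to Gegout-Petit \& Pardoux \cite{GP}.

\begin{theorem}\label{L2}
Let $A$ be a generator with total domain $C$, and let $\xi\in L^2(\cF_T;C)$.
\begin{itemize}
\item[(a)] Suppose that $2\ip{y-y_*}a\ge-\theta|z|^2-c(1+|y|^2)$ on $A$, for some $y_*\in\HH$, $\theta<1$ and $c$. Then \eqref{bsde} has a unique finite energy solution.
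\item[(b)] If $\dim\HH<\infty$, then \eqref{bsde} has a unique solution, and it is strong.
\end{itemize}
In both cases $Y_t=(\cE^A_{T-t})^{[t]}\xi$.
\end{theorem}

\begin{proof}
Take regular $C$-valued $\xi^j\to\xi$, with solutions $(Y^j,Z^j)$. We have $|Y^i_t-Y^j_t|^2\le e^{2\mu T}\E_t|\xi^i-\xi^j|^2$. By Doob's inequality, a subsequence converges a.s.\ uniformly to a continuous version $Y$ of $(\cE^A_{T-t})^{[t]}\xi$. The same bound shows that $|Y|^2$ is of class (D). Put
\[
\tau_R=T\wedge\inf\{t:\sup\nolimits_j|Y^j_t|\ge R\}.
\]
Almost surely, $\tau_R=T$ for large $R$.

Suppose that $(Z^j1_{[0,\tau_R]})_j$ is bounded in $\Lambda^2$ for every $R$. A diagonal subsequence then has a weak limit $Z\in\Lambda^0$ on all these intervals. The variables $D^p_{t\wedge\tau_R}$ are affine in $Z^j$, and $Y^j$ converges boundedly on $[0,\tau_R]$. So these variables converge weakly in $L^2$, and $(Y,Z)$ is a solution. For existence it remains to prove the bound on $Z^j$.

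(a) For the Euler scheme, \eqref{bessel} and the hypothesis give
\[
\E_{kh}|Y_{k+1}-y_*|^2\ge|y_k-y_*|^2+h(1-\theta)|Z_k|^2-ch(1+|y_k|^2).
\]
Summing and letting $h\to0$, we get
\[
(1-\theta)\,\E\int_0^T|Z^j|^2dt\le\E|\xi^j-y_*|^2+c'\,\E\int_0^T(1+|Y^j|^2)\,dt ,
\]
which is bounded. Uniqueness is Theorem \ref{gen}(b).

(b) The interior of $C$ is nonempty and is contained in $Dom\,A(\cdot,0)$. After a translation, $A(\cdot,0)$ is defined and bounded on a ball $\{|y|\le r\}$.

\emph{Every solution is strong.} The difference $D^p-D^{p'}$ equals $2\ip K{y'-y}$ up to an absolutely continuous process. So $K$ has bounded variation. Write $dK=k\,dt+\nu\,d\sigma$, where $\sigma$ is the variation of the singular part and $|\nu|=1$. Apply \eqref{dD} to a countable dense subset of $A$. The absolutely continuous part gives $\cG(Y,Z,k)=0$, that is, $k\in A(Y,Z)$ a.e. The singular part gives $\ip\nu{Y-y}\ge0$ for all $y\in C$, $d\sigma$-a.e. In particular $\ip\nu Y\ge r$.

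Consider the convex $C^1$ function $\psi_\varepsilon(y)=\frac1{2\varepsilon}\mathrm{dist}(y,(1-\varepsilon)C)^2$. On $C$ we have $\psi_\varepsilon(y)\le\varepsilon|y|^2/2$ and $|\nabla\psi_\varepsilon(y)|\le|y|$. Moreover $\nabla\psi_\varepsilon(Y)=(Y-(1-\varepsilon)y')/\varepsilon$ for some $y'\in C$, so $\ip\nu{\nabla\psi_\varepsilon(Y)}\ge\ip\nu Y\ge r$. Convexity and Riemann sums give
\[
\psi_\varepsilon(Y_t)-\psi_\varepsilon(Y_s)\ge\int_s^t\ip{\nabla\psi_\varepsilon(Y)}{dY}.
\]
Localize, apply $\E_s$ and let $\varepsilon\to0$. It follows that
\[
r\sigma_t-\int_0^t|Y|\,|k-\mu Y|\,ds
\]
is a local supermartingale. Being continuous and of bounded variation, it is nonincreasing. Since $\sigma$ is singular, $\sigma=0$.

\emph{The bound on $Z^j$.} For $p=(y,z,a)\in A$, use \eqref{mon} with $z'=0$ and $y'=ra/|a|$ (or $y'=0$ if $a=0$). This gives
\[
2r|a|\le N(p):=q(p)+c(1+|y|),\qquad\text{hence}\quad|z|^2\le(1+|y|/r)N(p).
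\]
Let $p^j=(Y^j,Z^j,k^j)$. By It\^o's formula,
\[
\E\int_0^Tq(p^j)\,dt=\E|\xi^j|^2-|Y^j_0|^2+2\mu\,\E\int_0^T|Y^j|^2dt .
\]
So $\E\int_0^TN(p^j)\,dt$ is bounded, and therefore so is $\E\int_0^{\tau_R}|Z^j|^2dt$.

\emph{Uniqueness.} Two solutions are strong, so $e^{2\mu t}|Y_t-Y'_t|^2$ is a nonnegative local submartingale. It is of class (D) and vanishes at $T$. Thus $Y=Y'$, and then $Z=Z'$.
\end{proof}

\begin{remark}
In infinite dimension the hypothesis in (a) cannot simply be dropped. In Remark \ref{ex}(b) take $\HH=L^2(\R)$, $\HH_0=\R$, $\varphi=0$, $\mu=0$ and $L=\partial_x$. For $g\in H^2(\R)$, the pair $Y_t=g(\cdot-B_t)$, $Z_t=-g'(\cdot-B_t)$ is a strong solution. By density, $(\cE^A_{T-t})^{[t]}g(\cdot-B_T)=g(\cdot-B_t)$ for all $g\in L^2(\R)$. If this process is the first component of a solution, the martingale parts of $\ip Yv$, $v\in H^2(\R)$, force $Z=-\partial_xY$. This is impossible when $g\notin H^1(\R)$. The correspondence of Theorem \ref{main} covers this case as well.
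\end{remark}

\end{document}
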